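# TRACE INVARIANTS DETERMINE A GENERIC TENSOR AT THE COUNTING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider tensors $\mathbf T\in(\mathbb R^n)^{\otimes k}$ of fixed order $k\ge3$ and ask at which degree their trace invariants contain all the information about $\mathbf T$, up to orthogonal changes of basis. For a symmetric matrix the answer is $n$. We prove that for a generic tensor the answer is, up to an additive constant, the degree $D$ at which $(D-1)!!$ reaches $n^{k/(k-2)}$. Thus $D\sim\frac{2k}{k-2}\frac{\log n}{\log\log n}$, and the invariants become complete a bounded number of degrees after they outnumber the parameters. At that degree they also generate the field of rational invariants. We determine with the same precision the degree at which the matrices obtained by cutting an edge span all $n\times n$ matrices. Consequently, graphs of sublogarithmic size suffice to express optimal detection and recovery in tensor PCA. We also find, up to an additive constant, how many copies of a generic multipartite quantum state determine its entanglement class.

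## 1 INTRODUCTION

A symmetric matrix $A$ is determined up to rotation by $\mathrm{Tr}A,\dots,\mathrm{Tr}A^n$, and none of these traces can be dropped. For tensors, the traces are replaced by *trace invariants*, which are contractions of copies of the tensor along a colored graph (Gurau (2017)).

Anonymous (2020) builds a framework for tensor PCA on this analogy. In the model of Richard & Montanari (2014),
$$\mathbf T=\beta\,v_1\otimes\cdots\otimes v_k+\mathbf Z,\tag{1}$$
with $\mathbf Z$ standard Gaussian, an invariant is used to detect the spike. The matrix obtained by cutting one of its edges is used to recover it. That paper analyzes a few small graphs and leaves the potential of general graphs open.

We address the question on which the analogy rests: how large must the graphs be before they lose no information?

**Related work.** Trace invariants of all degrees separate orbits (Weyl (1939)). The general degree bounds for generating the invariant ring are at least exponential in $n$ (Derksen (2001)). For special linear groups acting on tuples of tensors, exponential degree is necessary (Derksen & Makam (2020)). The graphs are counted by Avohou et al. (2020), and Vrana (2011) shows that the connected unitary invariants are algebraically independent in the limit of infinite dimension. Parameter counts at finite dimension go back to Linden & Popescu (1998).

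The degree needed for *generic* orbits governs the sample complexity of orbit recovery (Bandeira et al. (2023)). Generic tensors are usually compared by diagonalizing their Gram matrices (Kraus (2010), Chizewer et al. (2026)), whose spectra correspond to invariants of degree up to $2n$.

The closest result known to us is due to Klep & Špenko (2016): words of length $O(\log n)$ in generic matrices span the matrix algebra. This suggests a logarithmic bound for tensors. Words in boundedly many matrices cannot do better, because their number grows only exponentially with their length.

Our contribution is to determine the degree for tensors up to an additive constant. This requires using the superexponential number of graphs with only a polylogarithmic loss.

**Notations.** The order $k\ge3$ is fixed and $n$ is large. The letter $C$ denotes constants depending only on $k$. *Generic* means outside a proper algebraic subset, so a random tensor with a density is almost surely generic. The Gram matrix $\rho_c$ is the contraction of two copies of $\mathbf T$ over all indices except the $c$-th.

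## 2 GENERAL FRAMEWORK FOR THE COMPLETENESS OF TRACE INVARIANTS

### 2.1 What do we ask of the invariants?

A *colored graph* $\mathcal G$ has exactly one edge of each color $c\in[k]$ at every vertex. Multiple edges are allowed, and the *degree* is the number of vertices. Placing $\mathbf T$ at each vertex and contracting the $c$-th indices along the edges of color $c$ gives $I_{\mathcal G}(\mathbf T)$. This is invariant under $\Gamma=\mathrm O(n)^k$. Leaving one edge $e$ uncontracted gives a matrix $M_{\mathcal G,e}(\mathbf T)$.

We say that *degree $D$ determines $\mathbf T$* if every real tensor with the same invariants of degree at most $D$ lies in the orbit of $\mathbf T$. Let $K_D$ be the field generated over $\mathbb C$ by these invariants, and let $t(D)$ be its transcendence degree. For even $d$, put
$$w(d)=\big((d-1)!!\big)^{k-2},\qquad \delta(x)=\min\{d\text{ even}:w(d)\ge x\}.$$

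### 2.2 Which degree determines the tensor?

**Theorem 1.** *Let $d^*(n)$ be the least degree that determines a generic tensor. Then*
$$\delta(n^k)-6\ \le\ d^*(n)\ \le\ \delta(n^k)+C.$$
*In particular, $d^*(n)=\big(\frac{2k}{k-2}+o(1)\big)\frac{\log n}{\log\log n}$. Moreover, every rational invariant is a rational function of the trace invariants of degree at most $\delta(n^k)+C$.*

### 2.3 Which degree produces every matrix?

**Theorem 2.** *Fix a color $c$. For generic $\mathbf T$, the least $D$ such that the matrices $M_{\mathcal G,e}(\mathbf T)$ of degree at most $D$, with $e$ of color $c$, span all $n\times n$ matrices is $\delta(n^2)+O(1)$.*

### 2.4 The two steps of the proof

The lower bounds come from counting graphs. The upper bound in Theorem 1 combines two statements.

**Proposition 3.** *For some $D\le\delta(n^k)+C$, we have $t(D)\ge n^k-\dim\Gamma-(k+1)$.*

To prove it, we encode the indices of a tensor entry in the edges of a graph, with almost no loss. We then construct a degenerate tensor at which the differential of the invariant reads that entry.

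**Proposition 4.** *Let $D\ge2(2k-1)^2$. If $t(D+4)=t(D)$, then $K_{D+4}$ is the field of all rational invariants.*

Proposition 4 removes both the last few parameters and any finite ambiguity. Its proof borrows the idea of observing a state through iterated Lie derivatives from control theory (Hermann & Krener (1977)).

## 3 SOME APPLICATIONS

### 3.1 Edges of mixed color

Anonymous (2020) also allows contractions between indices in different positions, as in the tadpole graph. These are invariant under a single group $\mathrm O(n)$ acting on all indices.

**Corollary 5.** *With mixed colors allowed, the least degree that determines a generic tensor up to $\mathrm O(n)$ is $\big(\frac{2k}{k-2}+o(1)\big)\frac{\log n}{\log\log n}$.*

### 3.2 Optimal detection and recovery

**Corollary 6.** *In model (1), let the $v_c$ be independent uniform unit vectors.*

1. *The trace invariants of degree at most $\delta(n^k)+C$ are a sufficient statistic for $\beta$. With mixed colors, the same holds for the spike $v^{\otimes k}$.*
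2. *The posterior mean of $v_cv_c^\top$ is almost surely a linear combination of the matrices $M_{\mathcal G,e}$ of $n^2$ fixed cut graphs of degree at most $\delta(n^2)+C$. Its coefficients are functions of the invariants in part 1.*

These invariants therefore detect the spike at the statistical threshold $\beta\asymp\sqrt n$. By contrast, polynomial tests of such a degree $D$ fail when $\beta\ll n^{k/4}D^{-(k-2)/4}$ (Kunisky et al. (2024)). So the barrier at $n^{k/4}$ is not caused by a lack of information in small graphs. The corollary uses the exact values of the invariants and does not give an efficient algorithm.

### 3.3 Relations at finite dimension

**Corollary 7.** *For every even $D\ge2$,*
$$D^{-C}\min\{w(D),n^k\}\le t(D)\le D^2\min\{w(D),n^k\}.$$

Until the parameters run out, relations among trace invariants thus cost only a polynomial factor in the degree.

### 3.4 Complex tensors and entanglement

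The trace invariants of $\mathrm U(n)^k$ come from bipartite colored graphs, with $\mathbf T$ on the white vertices and $\bar{\mathbf T}$ on the black ones.

**Theorem 8.** *Let $s_0$ be the least integer with $(s_0!)^{k-2}\ge n^k$. The least $s$ such that graphs with at most $s$ white vertices determine a generic complex tensor up to $\mathrm U(n)^k$ is $s_0+O(1)$.*

For a pure state $\psi$, these invariants carry the same information as $\int(U\psi\psi^*U^*)^{\otimes s}\,dU$, where $U$ ranges over local unitaries. For two parties, this averaged state determines the generic entanglement class only when $s\ge n$. For $k\ge3$ parties, the threshold is $s\sim\frac{k}{k-2}\frac{\log n}{\log\log n}$.

## 4 CONCLUSION

The parameter count predicts, up to a bounded number of vertices, when trace invariants determine a generic tensor and when their cut graphs produce every matrix. Our proofs do not cover symmetric tensors. The exact additive constant and the numerical stability of the reconstruction also remain open.

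## A USEFUL THEOREMS

- **Invariants of compact groups** (Weyl (1939)). The polynomial invariants of a compact linear group are finitely generated and separate its orbits. For the groups above, they are spanned by trace invariants.
- **Generic separation** (Popov & Vinberg (1994), Lemma 2.1). Suppose finitely many rational invariants of a complex linear algebraic group separate orbits on a nonempty Zariski-open set. Then they generate the field of rational invariants.
- **Jacobian criterion.** The transcendence degree of a family of complex polynomials is the maximal rank of its Jacobian.

Propositions 3 and 4 are proved over $\mathbb C$. There $\mathbf T\in V_1\otimes\cdots\otimes V_k$, each $V_c=\mathbb C^n$ carries a nondegenerate symmetric bilinear form, and $\Gamma$ is complexified.

## B ENCODING DIGITS IN A MATCHING

The following lemma divides the information in a perfect matching equally among $m$ independent choices.

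**Lemma 9.** *Fix $m\ge2$. Let $\ell$ be even, and take $m$ groups of $L=m\ell$ slots. There are sets $\mathcal C_j$ of labelings of group $j$ such that:*

1. *for any choice of one labeling from each $\mathcal C_j$, every label appears exactly twice;*
2. *the perfect matching that joins equal labels determines the choice;*
3. *$|\mathcal C_j|^m\ge\ell^{-O_m(1)}(mL-1)!!$.*

*Proof.* Take disjoint ordered label sets $\Lambda_{ij}=\Lambda_{ji}$, of size $\ell$ for $i\ne j$ and of size $\ell/2$ for $i=j$. Order the slots. From the chain $\mathfrak S_1\subset\dots\subset\mathfrak S_\ell$, choose a subgroup $H$ with $\sqrt{\ell!}/\ell\le|H|\le\sqrt{\ell!}$. Fix representatives $a$ of the cosets $Ha$.

A labeling in $\mathcal C_j$ consists of:

- an ordered partition of group $j$ into classes $S_{j1},\dots,S_{jm}$ of size $\ell$;
- a perfect matching of $S_{jj}$, whose pairs receive the labels $\Lambda_{jj}$ in the order of their least elements;
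- for each $i\ne j$, a bijection $S_{ji}\to\Lambda_{ij}$, which as a permutation is a coset representative if $j<i$ and an element of $H$ if $j>i$.

Property 1 is clear. The resulting matching reveals the classes and the inner matchings. For each pair of groups it also reveals a product $h^{-1}a$, which determines $a$ and $h$. This proves property 2.

Since $(\ell-1)!!\ge\sqrt{\ell!}/\ell$, we have $|\mathcal C_j|\ge L!\,(\ell!)^{-m/2}\ell^{-m}$. By Stirling's formula, the $m$-th power of this bound and $(mL-1)!!$ both equal $(mL/e)^{mL/2}$ up to factors $\ell^{O_m(1)}$. ∎

## C THE ADDRESS GRAPHS AND THE SPECIAL TENSOR

### C.1 The graphs

**Cores.** We build one family of graphs for each of $k+1$ cores.

- The *star* has a central vertex joined to $k$ other vertices, one by each color.
- For each color $c$, the *$c$-bar* has two vertices joined by one edge of color $c$.

The outer vertices of the star and both vertices of a bar are called *ports*. A port has *type $c$* if its edge in the core has color $c$. Its other $k-1$ half-edges are still unattached. Write $r\in\{k,2\}$ for the number of ports, and put $m=r(k-1)$.

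**Digits.** Let $q=\lceil n^{1/(k-1)}\rceil$. A *digit* is an element of $\{0,\dots,q\}$. Apply Lemma 9 separately for each color $3,\dots,k$. We have $(q+1)^m\le Cn^r$ and $w(d+2)\ge d\,w(d)$. Hence we can choose $\ell$ with
$$\delta(n^r)\le mL\le\delta(n^r)+C\tag{2}$$
so that every group has at least $q+1$ distinct $(k-2)$-tuples of labelings. Index $q+1$ of them by the digits.

**Gadgets.** A *$(1,2)$-cycle* is a cycle with alternating colors 1 and 2. A *tie* consists of $k-2$ parallel edges, of colors $3,\dots,k$.

An *anchor* is a $(1,2)$-cycle on the vertices $0,\dots,2p-1$, in this order, with ties $\{0,1\}$ and $\{2,5\}$. Here $p\ge5$ is prime. All anchors, over all families, use different primes, bounded in terms of $k$.

A *gadget of color $c'$* is built in three steps.

1. Take two anchors and a long $(1,2)$-cycle. Tie each untied anchor vertex to its own vertex of the long cycle, using consecutive vertices for each anchor.
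2. Choose the length of the long cycle so that $L$ further vertices remain. These are the *slots*. Their half-edges of colors at least 3 stay unattached.
3. Cut one edge of color $c'$. If $c'\le2$, take an edge of the long cycle between two vertices tied to the first anchor. If $c'\ge3$, take an edge between an anchor and the long cycle. Call the two halves the *output* and the *tail*.

A gadget is 2-connected. Indeed, when the long cycle is cut, it becomes an ear of the first anchor. In every case, each anchor keeps at least two disjoint ties to it.

**Assembly.** Attach the output of a gadget of the appropriate color to each of the $m$ unattached half-edges of the core. Attach the tails, in the same way, to a second copy of the core, called the *base*. The gadgets, the base and the edges between them form the *skeleton*.

Given one digit per gadget, $\gamma=(\gamma_1,\dots,\gamma_m)$, join the slots by the corresponding matchings of colors $3,\dots,k$. Call these edges *chords*. The result is a colored graph $\mathcal G(\gamma)$, of degree at most $\delta(n^r)+C$ by (2).

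### C.2 The tensor

Choose a basis of each $V_c$, whose elements we call *labels*, with an involution $*$. We require $\langle l,l'\rangle=1$ if $l'=l^*$, and $\langle l,l'\rangle=0$ otherwise. Over $\mathbb C$, every involution is realized by some basis. The invariant $I_{\mathcal G}$ is then a sum over labelings of the half-edges in which the two halves of each edge are dual. Each term is the product of the tensor entries at the vertices.

Reserve the following distinct labels, each in the space of its color.

- **Skeleton labels.** For each edge inside a gadget and each digit, take a dual pair, one label for each half of the edge. For every other skeleton edge, take a single dual pair.
- **Chord labels.** Take a self-dual label for each label supplied by Lemma 9.
- **Output labels.** For $c\ne c'$ and each digit $g$, take a dual pair $o_{c,c',g},\,o^*_{c,c',g}\in V_{c'}$. Only these labels are shared between families.

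This uses $O(q\log n)=o(n)$ labels, so there is enough room.

To a gadget vertex $p$ and a digit $g$, associate the basis tensor $\tau(p,g)$ formed by the labels of its half-edges for that digit. An output of color $c'$ leading to a port of type $c$ receives the label $o_{c,c',g}$. A base vertex has a single such tensor $\tau(p)$. Let $\mathbf T_0$ be the sum of all these tensors, over all families. We call $p$ the *position* of the entry.

An *address* is a tuple $\alpha=(\alpha_{c'})_{c'\ne c}$ of $k-1$ digits. Choose vectors $b_{c,\alpha}$ that span $V_c$, such that all addresses with a zero digit have the same vector $b_{c,0}$. Choose $b_{c,0}$ to have nonzero contraction with $\mathbf T_0$. This is possible because $q^{k-1}\ge n$. With each factor placed in the position of its color, define
$$\mathbf B=\sum_{c,\alpha}b_{c,\alpha}\otimes\bigotimes_{c'\ne c}o^*_{c,c',\alpha_{c'}},\qquad
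\mathcal A=\bigoplus_{c,\alpha}\ V_c\otimes\bigotimes_{c'\ne c}o^*_{c,c',\alpha_{c'}}.$$
The sum defining $\mathcal A$ is direct because $k\ge3$. Let $\mathcal A'$ be the span of the basis tensors outside $\mathcal A$.

For $\mathbf E\in\mathcal A$, $\mathbf F\in\mathcal A'$ and $\varepsilon^2=0$, we expand
$$I_{\mathcal G(\gamma)}\big(\mathbf T_0+\varepsilon\mathbf F+\eta(\mathbf B+\varepsilon\mathbf E)\big).\tag{3}$$
In a term of the expansion, a vertex is:

- *regular* if it uses $\mathbf T_0$;
- *free* if it uses $\mathbf F$;
- an *address vertex* if it uses $\mathbf B+\varepsilon\mathbf E$.

The last two kinds are called *irregular*. A nonzero term has at most one free vertex.

**Lemma 10.** *In a nonzero term of (3) with at most $r$ address vertices, the address vertices are exactly the ports. Each vertex $p$ of gadget $j$ carries the labels of $\tau(p,\gamma_j)$, and each base vertex carries those of $\tau(p)$. The only exception is that a free vertex may have an arbitrary label on an output half-edge.*

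*Proof.* There are at most $r+1$ irregular vertices. If an edge between two regular vertices carries skeleton labels, their positions are joined by the corresponding skeleton edge. If that edge lies inside a gadget, their digits also agree.

*Step 1: an anchor with only regular vertices has its correct positions.* No regular entry contains a label $o^*$. So the edges of colors 1 and 2 carry skeleton labels, and the positions wind around a $(1,2)$-cycle of some skeleton. The length of that cycle divides $2p$. The only $(1,2)$-cycles in the skeletons are the anchors and the uncut long cycles, and the latter are too long. Hence it is the same anchor.

The positions are therefore given by a color-preserving symmetry of the cycle, which must send the ties $\{0,1\}$ and $\{2,5\}$ to ties. The first tie leaves only the identity and $i\mapsto1-i$. The second excludes the latter.

*Step 2: gadgets with at most one irregular vertex.* One of the two anchors is entirely regular. By Step 1 and 2-connectivity, all regular vertices of the gadget have their correct positions and a common digit. An irregular vertex of the gadget then carries at least two skeleton labels. An address vertex has $k-1$ labels $o^*$, so this vertex must be free.

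*Step 3: every port is irregular.* Call a port together with its $k-1$ gadgets a *region*. If one of these gadgets is entirely regular, the port carries a label $o^*$ and is irregular. So each of the $r$ disjoint regions contains an irregular vertex, and none contains more than two.

If a port were regular, each of its $k-1\ge2$ gadgets would contain an irregular vertex. The region would then have exactly two, in different gadgets. By Step 2 both would be free, which is impossible.

*Step 4: every port is an address vertex.* At most one irregular vertex is not a port. Suppose a port is free. Then Step 2 shows that all gadgets are entirely regular. The entry at that port therefore lies in $\mathcal A$, where $\mathbf F$ has no coefficients. This is a contradiction. Hence the ports are the $r$ address vertices, and any further irregular vertex $z$ is free.

*Step 5: the labels.* Every component of the skeleton minus $z$ contains a regular gadget vertex. So all regular skeleton vertices have their correct positions. Let $\gamma'_j$ be the common digit in gadget $j$.

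Each chord of $\mathcal G(\gamma)$ that avoids $z$ joins slots with equal labels under $\gamma'$, so it is a chord of $\mathcal G(\gamma')$. Two perfect matchings that share all but at most one edge are equal. Lemma 9 now gives $\gamma'=\gamma$. Finally, if $z$ lies in the skeleton, its labels are dual to those of its neighbors. These neighbors are regular skeleton vertices, except across an output. ∎

## D PROOFS

**Proof of Proposition 3.** By Lemma 10, the expression (3) is divisible by $\eta^r$, and its coefficient of $\eta^r$ factors as follows.

The base contributes a scalar $1+\varepsilon\kappa$. A gadget $j$ of color $c'$ with digit $g$, attached to a port of type $c$, contributes a vector
$$u_{j,g}=o_{c,c',g}+\varepsilon\,(f_{j,g}+s_{j,g}\,o_{c,c',g}).$$
Here $f_{j,g}\in V_{c'}$ is the fiber of $\mathbf F$ obtained by fixing the other $k-1$ labels of the output vertex. The scalar $s_{j,g}$ is the sum of the coefficients of $\mathbf F$ at the other entries $\tau(p,g)$ of the gadget.

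Each port contracts $\mathbf B+\varepsilon\mathbf E$ with its $k-1$ vectors $u_{j,g}$. If their digits form the address $\alpha$, the result equals $b_{c,\alpha}$ modulo $\varepsilon$. Denote this vector by $A_{c,\alpha}$ for the star, and by $A'_{c,\alpha}$ and $A''_{c,\alpha}$ for the two ports of the $c$-bar.

The coefficients of $\varepsilon\eta^r$ in (3), over all families, are linear forms in $(\mathbf F,\mathbf E)$. Their common kernel is defined by
$$(1+\varepsilon\kappa)\Big\langle\mathbf T_0+\varepsilon\mathbf F,\ \bigotimes_cA_{c,\alpha^c}\Big\rangle=\Big\langle\mathbf T_0,\ \bigotimes_cb_{c,\alpha^c}\Big\rangle,\tag{4}$$
$$(1+\varepsilon\kappa_c)\,\langle A'_{c,\alpha},A''_{c,\tilde\alpha}\rangle=\langle b_{c,\alpha},b_{c,\tilde\alpha}\rangle,\tag{5}$$
for all colors and addresses. We bound the dimension of this kernel.

*The star determines $\mathbf F$.* For each $c$, fix $n$ addresses whose vectors $b_{c,\alpha}$ form a basis. Define $Y_c$ by $A_{c,\alpha}=(1+\varepsilon Y_c)b_{c,\alpha}$ on these addresses. Equation (4) gives
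$$\mathbf F=-\kappa\mathbf T_0-\sum_cY_c^\top\cdot\mathbf T_0,\tag{6}$$
where $Y_c^\top$ acts on the $c$-th index.

*The families differ only by scalars.* Each of the $k-1\ge2$ labels fixed in $f_{j,g}$ occurs in exactly one entry of $\mathbf T_0$. When $Y^\top$ acts on one of them, another still identifies that entry. So (6) shows that $f_{j,g}+Y_{c'}^\top o_{c,c',g}$ is a multiple of $o_{c,c',g}$. Thus
$$u_{j,g}=(1+\varepsilon\sigma_{j,g})(1-\varepsilon Y_{c'}^\top)\,o_{c,c',g}$$
for some scalars $\sigma_{j,g}$. Fixing $c$, multilinearity gives
$$A'_{c,\alpha}=(1+\varepsilon\sigma'_\alpha)A_{c,\alpha},\qquad A''_{c,\alpha}=(1+\varepsilon\sigma''_\alpha)A_{c,\alpha}.$$
Both $\sigma'_\alpha$ and $\sigma''_\alpha$ are sums of functions of a single digit of $\alpha$.

*The scalars are constant.* Let $\tilde\alpha$ run over the basis addresses in (5). This shows that $A'_{c,\alpha}=(1+\varepsilon Y')b_{c,\alpha}$ for one matrix $Y'$ and all $\alpha$. In particular, $A'_{c,\alpha}$ is the same for all addresses with a zero digit.

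Insert these addresses into (4), choosing the addresses of the other colors so that the right side is nonzero. It follows that $\sigma'_\alpha$ is the same for all addresses with a zero digit. Varying one digit while keeping the others zero shows that each summand of $\sigma'_\alpha$ is constant. So $\sigma'$ is constant, and the same argument applies to $\sigma''$.

*Conclusion.* We now have $A_{c,\alpha}=(1+\varepsilon Y_c)b_{c,\alpha}$ for every $\alpha$. By (5), each $Y_c+Y_c^\top$ is scalar.

The linear map $(\mathbf F,\mathbf E)\mapsto(\kappa,Y_1,\dots,Y_k)$ is injective on the kernel. Indeed, if the image is zero, then $\mathbf F=0$ by (6). The $\varepsilon$-part of $A_{c,\alpha}$ is then the $(c,\alpha)$-component of $\mathbf E$, so $\mathbf E=0$. Hence the kernel has dimension at most $\dim\Gamma+k+1$.

Our linear forms are the limits as $\eta\to0$ of
$$\eta^{-r}\,dI_{\mathcal G(\gamma)}(\mathbf T_0+\eta\mathbf B)[\mathbf F+\eta\mathbf E].$$
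For $\eta\ne0$, the map $(\mathbf F,\mathbf E)\mapsto\mathbf F+\eta\mathbf E$ is a bijection onto the tensor space. By semicontinuity, the Jacobian at $\mathbf T_0+\eta\mathbf B$ has rank at least $n^k-\dim\Gamma-k-1$ for small $\eta\ne0$. ∎

**Proof of Proposition 4.** Write $\rho=\rho_1$. Let $X_j$ be the derivation defined by the vector field $\mathbf T\mapsto\rho^j\cdot\mathbf T$, where $\rho$ acts on the first index. It sends a trace invariant of degree $d$ to a sum of trace invariants of degree $d+2j$. Since $X_i\rho=2\rho^{i+1}$,
$$[X_i,X_j]=2(j-i)X_{i+j}.\tag{7}$$

*Step 1: $K=K_{D+4}$ is stable under every $X_j$.* For $j\le2$ we have $X_jK_D\subset K$. By hypothesis, each $f\in K$ is algebraic over $K_D$. Differentiating its minimal polynomial shows that $X_jf\in K$. Equation (7) extends this to all $j$.

Put $h=2k-1$. Let $\mathcal F\subset K$ be the smallest linear space that contains the trace invariants of degree at most $2h^2$ and is stable under all $X_j$. It suffices to show that $\mathcal F$ separates orbits on a nonempty open set. A finite subset then does so by Noetherianity, and generic separation applies.

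*Step 2: the open set.* Require $\rho$ to have distinct nonzero eigenvalues $\lambda_i$. Write $\mathbf T=\sum_ie_i\otimes T_i$ in an orthonormal eigenbasis. For $c\ge2$, let $P_{c,i}$ be the Gram matrix of color $c$ of the slice $T_i$. Require also that, for each $c\ge2$, the products $P_{c,i}P_{c,j}$ span all matrices.

For a given $c$, these open conditions hold for the following slices. Let $T_i$ be $i$ times a product tensor with factor $u_i$ in position $c$ and $e_i$ elsewhere. Here the $u_i$ form a basis of real unit vectors, no two of them orthogonal. Then $P_{c,i}P_{c,j}$ is a nonzero multiple of $u_iu_j^\top$. So the intersection $U$ of these open sets is nonempty.

Let $\mathbf T,\mathbf T'\in U$ agree on $\mathcal F$. All $\mathrm{Tr}\rho^j$ belong to $\mathcal F$. After a change of basis, both tensors therefore have $\rho=\mathrm{diag}(\lambda_i)$.

*Step 3: the slices can be rescaled.* Put $\mathbf T_s=\sum_is_ie_i\otimes T_i$, and define $\mathbf T'_s$ in the same way. For $f\in\mathcal F$, let $\phi_f(s)=f(\mathbf T_s)-f(\mathbf T'_s)$. Then
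$$\phi_{X_jf}=Z_j\phi_f,\qquad Z_j=\sum_i(\lambda_is_i^2)^j\,s_i\,\partial_{s_i}.$$
So all iterated $Z$-derivatives of $\phi_f$ vanish at $s=(1,\dots,1)$. By the Vandermonde determinant, $Z_0,\dots,Z_{n-1}$ span the tangent space near that point. Hence all partial derivatives vanish there, and $\phi_f=0$.

*Step 4: individual slices can be selected.* Take a graph with at most $2h$ vertices, and assign an index $i_e$ to each edge $e$ of color 1. Let $J$ be the set of these indices, so that $|J|\le h$.

On each such edge $e$, insert the polynomial in $\rho$ of degree less than $|J|$ that equals 1 at $\lambda_{i_e}$ and 0 at the other $\lambda_j$, $j\in J$. This gives a linear combination of invariants of degree at most $2h^2$. Apply Step 3 with $s$ the indicator of $J$. We find that the contraction with the slice $T_{i_e}$ at both ends of each $e$ is the same for $\mathbf T$ and $\mathbf T'$.

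In particular, the two tensors agree on:

- **(a)** the traces of words of length at most 5 in $P_{c,1},\dots,P_{c,n}$, for each $c\ge2$;
- **(b)** the numbers $\big\langle T_i,\big(\bigotimes_{c\ge2}P_{c,a_c}P_{c,b_c}\big)T_i\big\rangle$.

*Step 5: reconstruction.* Fix $c$ and choose a basis $W_a$ among the products $P_{c,i}P_{c,j}$. By (a), the corresponding products $W'_a$ have the same invertible matrix $\mathrm{Tr}(W_aW_b)$, so they also form a basis. Let $\theta$ be the linear map $W_a\mapsto W'_a$.

The traces $\mathrm{Tr}W_a$ and $\mathrm{Tr}(P_{c,i}W_aW_b)$ show that $\theta(1)=1$ and $\theta(P_{c,i}W)=P'_{c,i}\theta(W)$. Since the $P_{c,i}$ generate the matrix algebra, $\theta$ is an automorphism. It is therefore conjugation by some $g_c$. The matrices $P_{c,i}$ and $P'_{c,i}$ are symmetric, so $g_c^\top g_c$ commutes with every $P_{c,i}$ and is scalar. After rescaling, $g_c$ is orthogonal.

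We may thus assume $P_{c,i}=P'_{c,i}$ for all $c\ge2$ and all $i$. The operators in (b) span all operators, so $T_i\otimes T_i=T'_i\otimes T'_i$. Hence $T'_i=\pm T_i$, and the signs are absorbed by $\mathrm O(V_1)$. ∎

**Proof of Theorem 1.** *Upper bound.* A generic tensor has Gram matrices with simple spectrum, so its stabilizer is finite. Hence $t(D)\le n^k-\dim\Gamma$ for every $D$. Starting from the degree in Proposition 3, one of the next $k+2$ increments of $D$ by 4 leaves $t(D)$ unchanged. By Proposition 4, $K_D$ contains all rational invariants for some $D\le\delta(n^k)+C$.

Write each generator of the invariant ring as a quotient of two polynomials in the invariants of degree at most $D$. At a generic real $\mathbf T$, no denominator vanishes. Any real $\mathbf T'$ with the same invariants up to degree $D$ then gives the same value to every generator. So it lies in the orbit of $\mathbf T$.

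*Lower bound.* There are $((d-1)!!)^k$ colored graphs on $d$ labeled vertices. A connected one has at most $d$ automorphisms. Since $((d-1)!!)^2\le d!$, there are at most $d\,w(d)$ connected graphs of degree $d$ up to isomorphism. Invariants multiply over components, so
$$t(D)\le D^2w(D).\tag{8}$$
For $D=\delta(n^k)-8$, we have $D^3w(D)\le w(D+6)<n^k$. Thus $t(D)<n^k/D<n^k-\dim\Gamma$. By the constant rank theorem, the level set of the invariants through a generic real tensor has larger dimension than any orbit. ∎

**Proof of Theorem 2.** Cut the core edge in the family of the $c$-bar, and set $\mathbf E=\mathbf F=0$. The proof of Lemma 10 does not use that edge. So the resulting matrices at $\mathbf T_0+\eta\mathbf B$ are
$$\eta^2\,b_{c,\alpha}\otimes b_{c,\tilde\alpha}+O(\eta^3).$$
They span $V_c\otimes V_c$ for small $\eta\ne0$, and hence for generic $\mathbf T$. Their degree is at most $\delta(n^2)+C$.

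Conversely, there are at most $D^3w(D)$ connected graphs of degree at most $D$ with a marked edge of color $c$. Further components only multiply the matrix by a scalar. For $D=\delta(n^2)-10$, this count is less than $n^2$. ∎

**Proof of Corollary 5.** There are at most $d\,(kd-1)!!/d!=d^{(k-2)d/2}e^{O(d)}$ connected contraction patterns of degree $d$. The lower bound follows as in Theorem 1.

For the upper bound, fix $c\ge2$. Let $W_c$ be the matrix obtained from $\rho_c$ by inserting $\rho_1$ on its edge of color 1. We claim that, generically, only scalars commute with both $\rho_c$ and $W_c$. One example suffices.

Take pairwise orthogonal slices $xS,S_2,\dots,S_n$ along the $c$-th index, with distinct norms. Let $R$ be the Gram matrix of color 1 of $S$. Choose $S$ with $R\cdot S$ not proportional to $S$, and choose each $S_j$ not orthogonal to $R\cdot S$. Then $\rho_c$ is diagonal with simple spectrum, and
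$$(W_c)_{1j}=x^3\langle R\cdot S,S_j\rangle+O(x)\ne0$$
for large $x$. This proves the claim.

Now let $\mathbf T'$ share the invariants of degree at most $\delta(n^k)+C$ with a generic $\mathbf T$. By Theorem 1, $\mathbf T'=(g_1,\dots,g_k)\cdot\mathbf T$, and we may assume $g_1=1$. Consider the mixed invariants $\mathrm{Tr}(M\rho_c)$ and $\mathrm{Tr}(MW_c)$, where $M$ runs over the spanning matrices of color 1 from Theorem 2. They show that $g_c$ commutes with $\rho_c$ and $W_c$. Hence $\mathbf T'=\pm\mathbf T$.

For odd $k$, these two tensors lie in the same orbit. For even $k$, a contraction of degree one fixes the sign. ∎

**Proof of Corollary 6.** The likelihood ratio of (1) against $\beta=0$ is an invariant function. By Theorem 1, it is almost everywhere a function of the stated invariants, which proves sufficiency. For the spike $v^{\otimes k}$, use the proof of Corollary 5 instead.

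By Theorem 2, the matrices of $n^2$ fixed cut graphs form a basis almost surely. These matrices and the posterior mean all transform by conjugation under the $c$-th factor of $\Gamma$. So the coefficients of the posterior mean in this basis are invariant, and Theorem 1 applies to them. ∎

**Proof of Corollary 7.** The upper bound follows from (8) and $t(D)\le n^k$. For the lower bound, take the constant $C$ of Theorem 1 to be even. Let $n'\le n$ be the largest integer with $(n')^k\le w(D-C)$.

Restricting to tensors of dimension $n'$ cannot increase $t(D)$. If $n'$ is large, Theorem 1 gives $t(D)\ge(n')^k/2$. Moreover, $(2n')^k\ge\min\{n^k,w(D-C)\}$ and $w(D-C)\ge D^{-O(1)}w(D)$. If $n'$ or $D$ is bounded, the claim follows from $t(D)\ge1$. ∎

**Proof of Theorem 8.** After complexification, $\mathbf T\in\bigotimes_cV_c$ and $\bar{\mathbf T}\in\bigotimes_cV_c^*$ are independent variables, and $\Gamma=\prod_c\mathrm{GL}(V_c)$. The proof of Theorem 1 applies with the following changes.

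*Counting.* There are at most $s\,(s!)^{k-2}$ connected graphs with $s$ white vertices. Put $w(2s)=(s!)^{k-2}$. The lower bound follows as before.

*Encoding.* Give each group $L=m\ell$ white slots and $L$ black slots, and split each kind into $m$ classes of size $\ell$. For each ordered pair $(i,j)$, one white class of group $i$ shares $\ell$ labels with one black class of group $j$. The white class is labeled arbitrarily, and the black class in increasing order. The matching determines all these choices. Each group has $(L!)^2/(\ell!)^m$ of them, and the $m$-th power of this number is at least $\ell^{-O(1)}(mL)!$.

*Graphs.* Use two stars, with white and black centers, and the $k$ bars. The anchors are bipartite and have equally many untied vertices of each kind, so the gadgets can be made bipartite. Take as output the end of the cut edge whose kind is opposite to that of the port. Exchange black and white in the base.

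White half-edges carry basis vectors of $V_c$, and black half-edges carry the dual vectors. Each of the $2k$ kinds of port has its own output labels and address block. The proof of Lemma 10 is unchanged.

*Rank.* The two stars give (6) for $\mathbf F$ and for $\bar{\mathbf F}$, with matrices $Y_c$ and $\bar Y_c$. The scalars $\sigma'$ and $\sigma''$ are constant by the same argument, using for each the star whose ports have the same kind. The bars then show that $Y_c^\top+\bar Y_c$ is scalar. So the kernel has dimension at most $kn^2+k+2$.

*Separation.* Form the Gram matrices from $\mathbf T$ and $\bar{\mathbf T}$, and let $X_j$ and the rescalings act on $\mathbf T$ alone. Then $[X_i,X_j]=(j-i)X_{i+j}$ and $Z_j=\sum_i(\lambda_is_i)^js_i\partial_{s_i}$. The proof of Proposition 4 gives matrices $g_c\in\mathrm{GL}(V_c)$, and then $T_i\otimes\bar T_i=T'_i\otimes\bar T'_i\ne0$. The remaining scalars are absorbed by a diagonal matrix in $\mathrm{GL}(V_1)$.

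*Conclusion.* An element of $\Gamma$ that fixes a point of $U$ is diagonal on $V_1$. Its other factors therefore commute with all $P_{c,i}$, so all its factors are scalar. The generic stabilizer thus has dimension $k-1$, and the rank found above is within $2k+1$ of the maximum. The proof now ends as for Theorem 1. ∎
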